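\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sP}{\mathscr{P}}

\begin{document}

\title{A Short Proof of the Optimality Conditions for Backward Stochastic
Control Systems Driven by Teugels Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the necessary and sufficient optimality conditions
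of Tang and Zhang for a controlled backward stochastic differential equation
(BSDE) driven by Teugels martingales and an independent Brownian motion. The
hypotheses are theirs: a convex control set, continuously differentiable
coefficients, a generator with bounded derivatives, costs of quadratic growth
with derivatives of linear growth, and, for sufficiency, convexity of the
Hamiltonian and of the initial cost. We write the adjoint equation with the
operator of stochastic integration and the state equation with its transpose.
Given predictable representation, one second-moment bound then solves both
equations and controls the dependence on the control. A bisection argument
shows that an optimal control minimizes the Hamiltonian, which is stronger
than their first-order inequality. As an application we treat the backward
linear-quadratic (BLQ) problem with bounded coefficients, nonnegative state
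weights and a uniformly positive control weight.
\end{abstract}

\section{Introduction}

A stochastic maximum principle rests on the duality between a forward
equation and a backward one. When the state solves a backward stochastic
differential equation (BSDE), the adjoint process solves a forward stochastic
differential equation (SDE). The usual proofs solve and estimate the two
equations separately and bring in the duality at the end. The argument becomes
shorter if the duality comes first.

Linear BSDEs go back to Bismut \cite{Bi}, and the nonlinear Lipschitz theory
to Pardoux and Peng \cite{PP}. For a L\'evy process with exponential moments,
Nualart and Schoutens \cite{NS} proved a predictable representation theorem in
terms of the Teugels martingales. Bahlali, Eddahbi and Essaky \cite{BEE} added
an independent Brownian motion and studied the corresponding BSDEs. Optimality
conditions for forward systems with this noise are due to Meng and Tang
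\cite{MT09}.

Backward systems with the same noise were treated by Tang and Zhang
\cite{TZ}. For a convex control set and $C^1$ coefficients with standard
growth, they showed that an optimal control satisfies a first-order inequality
for the Hamiltonian. They also showed that, under convexity, a control
minimizing the Hamiltonian is optimal. Their proof quotes existence theorems
for SDEs and BSDEs and a stability theorem for BSDEs. It then introduces a
variational BSDE, expands the state and the cost in three lemmas, and applies
It\^o's formula once for each of the two conditions. The variational equation
is also used in later work with Teugels martingales, such as \cite{MST}.

Other routes are known in neighboring settings. For Brownian BSDEs, Dokuchaev
and Zhou \cite{DZ} obtained a maximum principle without convexity of the
control set. Meng and Tang \cite{MT14} derived one for backward stochastic
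partial differential equations from a formula for the variation of the cost in
terms of the Hamiltonian. The argument closest to ours is that of S.~Bahlali
\cite{Ba}, for Brownian noise and costs with bounded derivatives. He uses the
fact that a spike of width $\varepsilon$ moves a backward state by
$O(\varepsilon)$, and compares the costs without a variational equation. His
argument relies on an enlarged state, a quoted a priori estimate for BSDEs,
It\^o's formula and Lebesgue differentiation.

In this paper we prove both theorems of \cite[Section 4]{TZ}, under their
hypotheses, in three steps.
\begin{enumerate}
\item The adjoint equation is a fixed point equation for the operator $K$ of
stochastic integration, and the state equation is one for $K^*$. The
elementary bound \eqref{eq:basic} on $K$ replaces both existence theorems and
the stability theorem.
\item The relation $(Kh,g)=(h,K^*g)$ gives, in one line, an exact formula for
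the difference of two costs. It serves for both necessity and sufficiency.
\item We choose spikes by repeated bisection of $[0,T]$. The resulting
perturbations of the state are summable, so dominated convergence gives the
pointwise minimum condition for the Hamiltonian directly. The inequality of
\cite{TZ} is its first-order consequence.
\end{enumerate}
From stochastic calculus we quote only predictable representation, the It\^o
isometry and Doob's $L^2$ inequality. We use no variational equation, It\^o
formula, Burkholder--Davis--Gundy inequality or Lebesgue differentiation.

Most of the ingredients are known, and what we contribute is the short route
through them. The duality in Lemma \ref{lem:dual} goes back to \cite{Bi}.
L\"u and Zhang \cite{LZ} take it as the definition of a solution and deduce
backward estimates from forward ones, and Backhoff and Silva \cite{BS} use
adjoints of integral operators to identify adjoint states with Lagrange
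multipliers. Exponentially weighted norms are Bielecki's device \cite{Bie},
used for BSDEs in \cite{EPQ}. Lemma \ref{lem:cost} is a stochastic form of the
increment computation of deterministic control \cite{Ro,Ma}, and it is
implicit in the sufficiency proof of \cite{TZ}.

Section 2 fixes the notation and studies $K$. Section 3 states the control
problem and estimates the state. The optimality conditions are proved in
Section 4 and applied to the BLQ problem in Section 5. Theorem numbers of
\cite{TZ} refer to the arXiv version.

\section{Notation and preliminaries}

Fix $T>0$. On a complete probability space $(\Omega,\sF,P)$, let $W$ be a
$d$-dimensional Brownian motion and $L$ an independent real L\'evy process
whose L\'evy measure $\nu$ satisfies
$\int_{|s|\ge1}e^{\lambda|s|}\nu(ds)<\infty$ for some $\lambda>0$. Let
$\{\sF_t\}_{0\le t\le T}$ be the usual augmentation of the filtration they
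generate, so that $\sF_0$ is trivial, and let $\sP$ be the predictable
$\sigma$-field. The abbreviation a.e.\ refers to $dt\otimes P$. The letter $C$
denotes a finite constant that may change between occurrences.

The Teugels martingales $H^1,H^2,\dots$ are obtained by orthonormalizing the
compensated versions of $L(t)$ and $\sum_{s\le t}(\Delta L(s))^i$, $i\ge2$;
see \cite{NS}. We collect all the driving martingales in one sequence:
\[
M=(W^1,\dots,W^d,H^1,H^2,\dots),\qquad \la M^i,M^j\ra(t)=\delta_{ij}t .
\]
If the orthonormalization terminates, this sequence and those indexed like it
are finite. We use the following spaces.

\begin{itemize}
\item $\ell^2(\R^n)$: square summable sequences $Z=(q,z)$ in $\R^n$, where
$q=(q^1,\dots,q^d)$ goes with $W$ and $z=(z^1,z^2,\dots)$ with the $H^i$.
\item $V=\R^n\times\ell^2(\R^n)$, with elements $x=(y,Z)$. In these spaces the
inner product is $\la\cdot,\cdot\ra$ and the norm is $|\cdot|$.
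\item $L^2_\sP(F)$: predictable processes $w$ with values in a separable
Hilbert space $F$ and $\|w\|^2=E\int_0^T|w|^2dt<\infty$.
\item $\cG=L^2_\sP(\R^n)$ and $\cX=\R^n\times L^2_\sP(V)$. In these Hilbert
spaces the inner product is $(\cdot,\cdot)$ and the norm is $\|\cdot\|$.
\item $S^2$: adapted c\`adl\`ag processes $y$ in $\R^n$ with
$E\sup_t|y(t)|^2<\infty$.
\end{itemize}
A process $y\in S^2$ equals $y(t-)$ a.e. We use this predictable version
whenever $y$ is regarded as an element of $\cG$ or enters an integrand.

For $Z\in L^2_\sP(\ell^2(\R^n))$, the integral
$\int_0^tZ\,dM=\sum_i\int_0^tZ^idM^i$ is a square integrable martingale, and
the It\^o isometry reads $E|\int_0^tZ\,dM|^2=E\int_0^t|Z|^2ds$. The only
further fact about $L$ that we need is the following.

\begin{lem}[Predictable representation, \cite{NS,BEE}]\label{lem:rep}
For every $\eta\in L^2(\sF_T;\R^n)$ there is a unique
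$Z\in L^2_\sP(\ell^2(\R^n))$ such that $\eta=E\eta+\int_0^TZ\,dM$.
\end{lem}

For $h=(a,b,\zeta)\in\cX$ put
\[
(Kh)(t)=a+\int_0^tb\,ds+\int_0^t\zeta\,dM .
\]
By Doob's inequality, $K$ maps $\cX$ boundedly into $S^2$. Apply
$|p+p'|^2\le(1+T)(|p|^2+|p'|^2/T)$ with $p=a+\int_0^t\zeta\,dM$ and
$p'=\int_0^tb\,ds$. The isometry and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:basic}
E|(Kh)(t)|^2\le(1+T)\Big(|a|^2+E\int_0^t\big(|b|^2+|\zeta|^2\big)ds\Big).
\end{equation}
We regard $K$ as an operator $\cX\to\cG$. Its transpose $K^*:\cG\to\cX$ solves
backward equations.

\begin{lem}\label{lem:dual}
For $\xi\in L^2(\sF_T;\R^n)$ and $g\in\cG$, the equation
\begin{equation}\label{eq:lin}
y(t)=\xi+\int_t^Tg\,ds-\int_t^TZ\,dM,\qquad 0\le t\le T,
\end{equation}
has a unique solution $(y,Z)\in S^2\times L^2_\sP(\ell^2(\R^n))$. It satisfies
\[
(y(0),y,Z)=X_\xi+K^*g,
\]
where $X_\xi\in\cX$ denotes this triple in the case $g=0$.
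\end{lem}

\begin{proof}
Equation \eqref{eq:lin} is equivalent to the two relations
\[
\xi+\int_0^Tg\,dt=y(0)+\int_0^TZ\,dM,\qquad y=K(y(0),-g,Z).
\]
By Lemma \ref{lem:rep} the first has exactly one solution $(y(0),Z)$, and the
second then defines $y$. By linearity we may now take $\xi=0$, so that
$y(s)=E[\int_s^Tg\,dt\,|\,\sF_s]$. Given $h=(a,b,\zeta)$, let
$p(t)=a+\int_0^t\zeta\,dM$. The martingale property and the isometry give
\[
E\int_0^T\la p(t),g(t)\ra dt=E\Big\la p(T),\int_0^Tg\,dt\Big\ra
=\la a,y(0)\ra+E\int_0^T\la\zeta,Z\ra dt,
\]
and Fubini's theorem gives
\[
E\int_0^T\Big\la\int_0^tb\,ds,g(t)\Big\ra dt
=E\int_0^T\Big\la b(s),\int_s^Tg\,dt\Big\ra ds=E\int_0^T\la b,y\ra ds .
\]
Adding, we obtain $(Kh,g)=\big(h,(y(0),y,Z)\big)$.
\end{proof}

For $\gamma\in\R$, define $\|\cdot\|_\gamma$ on these spaces of processes by
replacing $dt$ with $e^{\gamma t}dt$; the $\R^n$ component of $\cX$ keeps
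weight $1$. These norms are equivalent to $\|\cdot\|$. Moreover,
$\|\cdot\|_\gamma$ and $\|\cdot\|_{-\gamma}$ are dual norms for the pairing
$(\cdot,\cdot)$.

\begin{lem}\label{lem:norm}
Let $\beta>0$ and $\rho=\sqrt{(1+T)/\beta}$. For $h\in\cX$ and $g\in\cG$,
\begin{gather}
\|Kh\|_{-\beta}\le\rho\|h\|_{-\beta},\qquad
\|K^*g\|_\beta\le\rho\|g\|_\beta,\label{eq:small}\\
\|K^*g\|\le\sqrt{1+T}\int_0^T\big(E|g(t)|^2\big)^{1/2}dt.\label{eq:L1}
\end{gather}
\end{lem}

\begin{proof}
Multiply \eqref{eq:basic} by $e^{-\beta t}$, integrate, and use
$\int_s^Te^{-\beta t}dt\le e^{-\beta s}/\beta$. This proves the first
inequality in \eqref{eq:small}, and the second is its transpose. Again by
\eqref{eq:basic},
\[
(h,K^*g)=\int_0^TE\la(Kh)(t),g(t)\ra dt
\le\sqrt{1+T}\,\|h\|\int_0^T\big(E|g(t)|^2\big)^{1/2}dt,
\]
which proves \eqref{eq:L1}.
\end{proof}

\section{Formulation of the problem and a preliminary lemma}

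Let $U\subset\R^m$ be nonempty and convex. The set $\cA$ of admissible
controls consists of the $U$-valued processes in $L^2_\sP(\R^m)$. The state
$x=(y,Z)=(y,q,z)$ of a control $u\in\cA$ is the solution of
\begin{equation}\label{eq:state}
y(t)=\xi+\int_t^Tf(s,x(s),u(s))\,ds-\int_t^TZ\,dM,\qquad 0\le t\le T,
\end{equation}
and its cost is
\[
J(u)=E\Big[\int_0^Tl(t,x(t),u(t))\,dt+\phi(y(0))\Big].
\]
The hypotheses on the coefficients are those of \cite{TZ}.

\begin{ass}\label{ass:f}
We have $\xi\in L^2(\sF_T;\R^n)$. The map
$f:[0,T]\times\Omega\times V\times U\to\R^n$ is
$\sP\otimes\sB(V)\otimes\sB(U)$-measurable, and $f(\cdot,0,u_0)\in\cG$ for
some $u_0\in U$. For a.e.\ $(t,\omega)$ it is continuously Fr\'echet
differentiable in $(x,u)$, and the operator norms of $f_x$ and $f_u$ are at
most a fixed constant $\kappa>0$.
\end{ass}

\begin{ass}\label{ass:l}
The map $l:[0,T]\times\Omega\times V\times U\to\R$ is measurable in the same
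sense as $f$, and $\phi:\Omega\times\R^n\to\R$ is
$\sF_T\otimes\sB(\R^n)$-measurable. Outside null sets they are continuously
Fr\'echet differentiable in $(x,u)$ and in $y$, respectively, and for a fixed
constant $C$,
\begin{align*}
|l|&\le C(1+|x|^2+|u|^2), & |l_x|+|l_u|&\le C(1+|x|+|u|),\\
|\phi|&\le C(1+|y|^2), & |\phi_y|&\le C(1+|y|).
\end{align*}
\end{ass}

We usually omit the arguments $(t,\omega)$. Since $y(0)$ is deterministic,
$\phi$ enters the cost only through the function $\varphi(y)=E\phi(y)$. By
dominated convergence $\varphi$ is differentiable, with $\varphi'=E\phi_y$.

\begin{pro}\label{pro:main}
Minimize $J$ over $\cA$.
\end{pro}

A minimizer is called an optimal control. The next lemma shows that the state
is well defined, so that $J$ is finite by Assumption \ref{ass:l}. It also
gives the only estimate on the state needed in Section 4.

\begin{lem}\label{lem:state}
Under Assumption \ref{ass:f}, equation \eqref{eq:state} has a unique solution
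$x^u=(y^u,Z^u)\in S^2\times L^2_\sP(\ell^2(\R^n))$ for each $u\in\cA$. The
elements $X^u=(y^u(0),x^u)$ of $\cX$ satisfy
\begin{equation}\label{eq:stab}
\|X^u-X^{\bar u}\|\le C\int_0^T\big(E|u(t)-\bar u(t)|^2\big)^{1/2}dt,
\qquad u,\bar u\in\cA,
\end{equation}
where $C$ depends only on $T$ and $\kappa$.
\end{lem}

\begin{proof}
From now on let $\beta=4\kappa^2(1+T)$, so that $\rho\kappa=\frac12$. By Lemma
\ref{lem:dual}, solving \eqref{eq:state} amounts to finding $X=(a,x)\in\cX$
with
\begin{equation}\label{eq:fix}
X=X_\xi+K^*f(x,u).
\end{equation}
By \eqref{eq:small}, the right side is a contraction in $X$ with constant
$\frac12$ for $\|\cdot\|_\beta$. Hence there is exactly one solution.
Subtracting the equations for $u$ and $\bar u$ gives
\[
\|X^u-X^{\bar u}\|_\beta\le\tfrac12\|X^u-X^{\bar u}\|_\beta+\|K^*g\|_\beta,
\qquad g=f(x^{\bar u},u)-f(x^{\bar u},\bar u).
\]
Since $|g|\le\kappa|u-\bar u|$, inequality \eqref{eq:L1} and the equivalence
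of the norms yield \eqref{eq:stab}.
\end{proof}

\section{Necessary and sufficient optimality conditions}

Let Assumptions \ref{ass:f}--\ref{ass:l} hold, and fix $\bar u\in\cA$ with
state $\bar x=(\bar y,\bar q,\bar z)$. The Hamiltonian is
\[
\cH(t,x,u,k)=l(t,x,u)-\la k,f(t,x,u)\ra,
\]
and the adjoint equation of $\bar u$ is
\begin{equation}\label{eq:adj}
dk=-\cH_y\,dt-\sum_{i=1}^d\cH_{q^i}\,dW^i-\sum_{i\ge1}\cH_{z^i}\,dH^i,
\qquad k(0)=-\varphi'(\bar y(0)),
\end{equation}
with the derivatives taken at $(t,\bar x(t),\bar u(t),k(t-))$. By our
convention, $\bar x(t)$ means $(\bar y(t-),\bar q(t),\bar z(t))$ here and
below. In \cite{TZ} the initial value is written $-\phi_y(\bar y(0))$. An
adapted process can start there only if this value is deterministic, and in
that case the two conditions agree.

In operator form, \eqref{eq:adj} reads
\begin{equation}\label{eq:adjK}
k=-KG,\qquad
G=\big(\varphi'(\bar y(0)),\ l_x(\bar x,\bar u)-f_x(\bar x,\bar u)^*k\big).
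\end{equation}
The growth conditions give $G\in\cX$ for every $k\in\cG$. By \eqref{eq:small},
the map $k\mapsto-KG$ is a contraction with constant $\frac12$ for
$\|\cdot\|_{-\beta}$. So \eqref{eq:adj} has a unique solution, which lies in
$S^2$ because it is in the range of $K$. With this $k$ we abbreviate
\[
\cH(x,u)=\cH(t,x,u,k(t-)),\qquad
r(a)=\varphi(a)-\varphi(\bar y(0))-\la\varphi'(\bar y(0)),a-\bar y(0)\ra .
\]

\begin{lem}\label{lem:cost}
Under Assumptions \ref{ass:f}--\ref{ass:l}, every $u\in\cA$ with state
$x=(y,Z)$ satisfies
\begin{equation}\label{eq:cost}
J(u)-J(\bar u)=E\int_0^T\Big[\cH(x,u)-\cH(\bar x,\bar u)
-\la\cH_x(\bar x,\bar u),x-\bar x\ra\Big]dt+r(y(0)).
\end{equation}
\end{lem}

\begin{proof}
Let $g=f(x,u)-f(\bar x,\bar u)$. By the definition of $\cH$,
\[
J(u)-J(\bar u)=E\int_0^T\big[\cH(x,u)-\cH(\bar x,\bar u)\big]dt
+\varphi(y(0))-\varphi(\bar y(0))+(k,g).
\]
By \eqref{eq:adjK} and \eqref{eq:fix},
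$(k,g)=-(G,K^*g)=-(G,X^u-X^{\bar u})$. Since
$G=(\varphi'(\bar y(0)),\cH_x(\bar x,\bar u))$, this is \eqref{eq:cost}.
\end{proof}

We begin with necessity. Inequality \eqref{eq:vi} below is Theorem 4.1 of
\cite{TZ}.

\begin{thm}\label{thm:nec}
Under Assumptions \ref{ass:f}--\ref{ass:l}, let $\bar u$ be optimal for
Problem \ref{pro:main}, with state $\bar x$ and adjoint process $k$. Then, for
a.e.\ $(t,\omega)$,
\begin{equation}\label{eq:min}
\cH(t,\bar x(t),\bar u(t),k(t-))=\min_{v\in U}\cH(t,\bar x(t),v,k(t-)),
\end{equation}
and consequently
\begin{equation}\label{eq:vi}
\big\la\cH_u(t,\bar x(t),\bar u(t),k(t-)),\,v-\bar u(t)\big\ra\ge0
\qquad\text{for all }v\in U.
\end{equation}
\end{thm}

\begin{proof}
Fix $v\in U$ and $R>0$, and put
\[
\Delta=\cH(\bar x,\bar u)-\cH(\bar x,v),\qquad
B=\{\Delta>0,\ |v-\bar u|\le R\}\in\sP,\qquad
c=E\int_0^T1_B\Delta\,dt .
\]
The growth conditions make $c$ finite. We show that $c=0$.

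Bisect $[0,T]$ repeatedly, each time keeping a half that carries at least half
of the remaining integral. This gives nested closed intervals $I_j$, $j\ge1$,
of length $2^{-j}T$ with
\[
E\int_{I_j}1_B\Delta\,dt\ge2^{-j}c .
\]
Let $u_j\in\cA$ equal $v$ on $B\cap(I_j\times\Omega)$ and $\bar u$ elsewhere.
Let $x_j=(y_j,Z_j)$ be its state, and put $w_j=x_j-\bar x$. Since
$|u_j-\bar u|\le R1_{I_j}$, estimate \eqref{eq:stab} gives
\[
|y_j(0)-\bar y(0)|+\|w_j\|\le CR\,2^{-j}.
\]
Hence $r(y_j(0))=o(2^{-j})$. Moreover $w=\sum_j|w_j|$ belongs to
$L^2_\sP(\R)$, and in particular $w_j\to0$ a.e.

For $u=u_j$ the integrand in \eqref{eq:cost} equals
$-1_{I_j}1_B\Delta+\la\theta_j,w_j\ra$, where
\[
\theta_j=\int_0^1\cH_x(\bar x+\lambda w_j,u_j)\,d\lambda
-\cH_x(\bar x,\bar u).
\]
At every time except the common point of the $I_j$, we have $u_j=\bar u$ for
large $j$. As $\cH_x$ is continuous in $x$, it follows that $\theta_j\to0$
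a.e. Also
\[
|\theta_j|\le C\big(1+|\bar x|+w+|\bar u|+|v|+|k|\big)\in L^2_\sP(\R),
\]
so $\|\theta_j\|\to0$ by dominated convergence. Optimality and \eqref{eq:cost}
now give
\[
0\le J(u_j)-J(\bar u)\le-2^{-j}c+\|\theta_j\|\,\|w_j\|+r(y_j(0))
=-2^{-j}c+o(2^{-j}).
\]
Thus $c=0$, and $B$ is a null set.

Let $R$ run through the positive integers and $v$ through a countable dense
subset of $U$. Since $\cH(\bar x,v)$ is continuous in $v$, we obtain
\eqref{eq:min} outside a single null set. There, for each $v\in U$, the
function $s\mapsto\cH(\bar x,\bar u+s(v-\bar u))$ on $[0,1]$ is smallest at
$s=0$. Its derivative at $0$ is therefore nonnegative, which is \eqref{eq:vi}.
\end{proof}

The same identity gives sufficiency, which is Theorem 4.2 of \cite{TZ}.

\begin{thm}\label{thm:suf}
Under Assumptions \ref{ass:f}--\ref{ass:l}, let $\bar u\in\cA$ have state
$\bar x$ and adjoint process $k$. Suppose that $\phi$ is a.s.\ convex and that
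$(x,u)\mapsto\cH(t,x,u,k(t))$ is convex for a.e.\ $(t,\omega)$. If
\eqref{eq:min} or \eqref{eq:vi} holds a.e., then $\bar u$ is optimal for
Problem \ref{pro:main}.
\end{thm}

\begin{proof}
As just seen, \eqref{eq:min} implies \eqref{eq:vi}. Let $u\in\cA$. By
convexity, $r\ge0$ and the integrand in \eqref{eq:cost} is a.e.\ at least
$\la\cH_u(\bar x,\bar u),u-\bar u\ra$. This is nonnegative by \eqref{eq:vi},
so $J(u)\ge J(\bar u)$.
\end{proof}

\begin{rmk}
In the proof of \eqref{eq:min}, the convexity of $U$ and the derivatives in
$u$ serve only to make $f$ uniformly Lipschitz in $u$ and $l$ continuous in
$u$. If these two properties are assumed instead, and the other hypotheses are
kept, the same proof gives \eqref{eq:min} for any nonempty $U\subset\R^m$.
\end{rmk}

\section{Application to BLQ problems}

The BLQ problem is Problem \ref{pro:main} with $U=\R^m$ and
\[
f=\mathbf{A}x+Du,\qquad l=\la Qx,x\ra+\la Nu,u\ra,\qquad
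\phi=\la\Gamma y,y\ra,
\]
where $\mathbf{A}x=Ay+\sum_{i=1}^dB^iq^i+\sum_{i\ge1}C^iz^i$ and $Q$ is an
operator on $V$. The problem of \cite[Section 5]{TZ} is the case of block
diagonal $Q$.

\begin{ass}\label{ass:lq}
The matrix entries of $\mathbf{A},D,Q,N$ are predictable and $\Gamma$ is
$\sF_T$-measurable. All five are uniformly bounded in operator norm. The
operators $Q$, $\Gamma$ and $N-\delta I$ are symmetric and nonnegative, for
some constant $\delta>0$.
\end{ass}

The bound on $\mathbf{A}$ requires $\sum_iC^iC^{i*}$ to be bounded. We read
the boundedness assumption of \cite{TZ} in this sense, which is the one that
makes the generator Lipschitz. Assumptions \ref{ass:f}--\ref{ass:l} then hold,
$\cH$ is convex in $(x,u)$, and $\cH_u=2Nu-D^*k$. The state equation, the
adjoint equation and the condition $\cH_u=0$ form the stochastic Hamilton
system
\begin{equation}\label{eq:ham}
\left\{
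\begin{aligned}
y(t)&=\xi+\int_t^T(\mathbf{A}x+Du)\,ds-\int_t^TZ\,dM,\qquad x=(y,Z),\\
k&=K\big(-2(E\Gamma)y(0),\ \mathbf{A}^*k-2Qx\big),\\
u(t)&=\tfrac12N(t)^{-1}D(t)^*k(t-).
\end{aligned}
\right.
\end{equation}
In \cite[Theorem 5.5]{TZ} the last formula is printed with a minus sign. The
Hamiltonian used there is the same as ours and gives the sign above.

\begin{thm}
Let $\xi\in L^2(\sF_T;\R^n)$. Under Assumption \ref{ass:lq}, the BLQ problem
has exactly one optimal control. System \eqref{eq:ham} has exactly one solution
$(k,y,Z)\in S^2\times S^2\times L^2_\sP(\ell^2(\R^n))$, and its last line
gives that control. Moreover, with $C$ independent of $\xi$,
\[
E\sup_t|k(t)|^2+E\sup_t|y(t)|^2+E\int_0^T|Z|^2dt\le C\,E|\xi|^2 .
\]
\end{thm}

\begin{proof}
By \eqref{eq:fix} and \eqref{eq:stab}, the map $u\mapsto X^u$ is affine and
continuous. Hence $J(u)=\mathfrak a(u,u)+2\mathfrak b(u)+J(0)$, where
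$\mathfrak b$ is a bounded linear form and $\mathfrak a$ is a bounded
symmetric form with $\mathfrak a(u,u)\ge\delta\|u\|^2$. The Riesz theorem for
the inner product $\mathfrak a$ shows that $J$ has a unique minimizer. By
Theorems \ref{thm:nec} and \ref{thm:suf}, a control is optimal if and only if
$\cH_u=0$ a.e. So the solutions of \eqref{eq:ham} are exactly the optimal
controls together with their states and adjoint processes. This proves
existence and uniqueness.

The isometry and Jensen's inequality give $\|X_\xi\|^2\le(1+T)E|\xi|^2$.
Applying \eqref{eq:small} to \eqref{eq:fix} and \eqref{eq:adjK} gives, for any
control $u$ with adjoint process $k$,
\[
\|X^u\|\le C(\|X_\xi\|+\|u\|),\qquad \|k\|\le C\|X^u\| .
\]
The optimal control therefore satisfies
$\delta\|u\|^2\le J(u)\le J(0)\le C\,E|\xi|^2$, and hence
$\|X^u\|^2+\|k\|^2\le C\,E|\xi|^2$. Finally, $y=K(y(0),-\mathbf{A}x-Du,Z)$ and
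$k=-KG$, and $K$ is bounded from $\cX$ into $S^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS}
J.~Backhoff and F.~J. Silva.
\newblock Some sensitivity results in stochastic optimal control: A Lagrange
multiplier point of view.
\newblock arXiv:1404.0586, 2014.

\bibitem{BEE}
K.~Bahlali, M.~Eddahbi and E.~Essaky.
\newblock BSDE associated with L\'evy processes and application to PDIE.
\newblock {\em J. Appl. Math. Stochastic Anal.}, 16:1--17, 2003.

\bibitem{Ba}
S.~Bahlali.
\newblock The strict and relaxed stochastic maximum principle for optimal
control problem of backward systems.
\newblock arXiv:0801.4668, 2008.

\bibitem{Bie}
A.~Bielecki.
\newblock Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans
la th\'eorie des \'equations diff\'erentielles ordinaires.
\newblock {\em Bull. Acad. Polon. Sci. Cl. III}, 4:261--264, 1956.

\bibitem{Bi}
J.-M. Bismut.
\newblock Conjugate convex functions in optimal stochastic control.
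\newblock {\em J. Math. Anal. Appl.}, 44:384--404, 1973.

\bibitem{DZ}
N.~Dokuchaev and X.~Y. Zhou.
\newblock Stochastic controls with terminal contingent conditions.
\newblock {\em J. Math. Anal. Appl.}, 238:143--165, 1999.

\bibitem{EPQ}
N.~El~Karoui, S.~Peng and M.~C. Quenez.
\newblock Backward stochastic differential equations in finance.
\newblock {\em Math. Finance}, 7:1--71, 1997.

\bibitem{LZ}
Q.~L\"u and X.~Zhang.
\newblock Well-posedness of backward stochastic differential equations with
general filtration.
\newblock {\em J. Differential Equations}, 254:3200--3227, 2013.
arXiv:1010.0026.

\bibitem{Ma}
O.~L. Mangasarian.
\newblock Sufficient conditions for the optimal control of nonlinear systems.
\newblock {\em SIAM J. Control}, 4:139--152, 1966.

\bibitem{MST}
Q.~Meng, Q.~Shi and M.~Tang.
\newblock Stochastic evolution equation driven by Teugels martingale and its
optimal control.
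\newblock arXiv:1707.08889, 2017.

\bibitem{MT09}
Q.~Meng and M.~Tang.
\newblock Necessary and sufficient conditions for optimal control of
stochastic systems associated with L\'evy processes.
\newblock {\em Sci. China Ser. F}, 52:1982--1992, 2009.

\bibitem{MT14}
Q.~Meng and M.~Tang.
\newblock A variational formula for controlled backward stochastic partial
differential equations and some application.
\newblock {\em Appl. Math. J. Chinese Univ.}, 29:295--306, 2014.

\bibitem{NS}
D.~Nualart and W.~Schoutens.
\newblock Chaotic and predictable representations for L\'evy processes.
\newblock {\em Stochastic Process. Appl.}, 90:109--122, 2000.

\bibitem{PP}
E.~Pardoux and S.~Peng.
\newblock Adapted solution of a backward stochastic differential equation.
\newblock {\em Systems Control Lett.}, 14:55--61, 1990.

\bibitem{Ro}
L.~I. Rozonoer.
\newblock L.~S. Pontryagin's maximum principle in the theory of optimum
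systems, I.
\newblock {\em Automat. Remote Control}, 20:1288--1302, 1959.

\bibitem{TZ}
M.~Tang and Q.~Zhang.
\newblock Optimal variational principle for backward stochastic control
systems associated with L\'evy processes.
\newblock {\em Sci. China Math.}, 55:745--761, 2012. arXiv:1010.4744.

\end{thebibliography}

\end{document}
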